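# Tight Closed-Form Bounds on Counting Probabilities of Causation with Nonbinary Treatment and Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what experimental and observational data reveal about the number $N$ of true statements among $k$ hypothetical terms. Li and Pearl bounded the probability that all $k$ terms hold, and tight bounds for that event were recently established by Shu, Wang, and Li and by Shu and Li. We give tight closed-form bounds on the probability that $N$ lies in an arbitrary set, jointly with arbitrary factual evidence, for any numbers of treatment and outcome values. We also characterize all possible distributions of $N$ by $4(k+1)$ explicit linear inequalities. Examples show that the new bounds can identify a probability for which adding the tight bounds on response types gives only $[0,1]$.

## Introduction

Decisions about an individual often depend on how that individual would respond to each available action. Probabilities of causation describe such responses. They are, for instance, the ingredients of the benefit function used in unit selection (Li and Pearl 2019).

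Suppose that a career adviser can offer four options to a job seeker. The adviser wants to know for how many clients the choice matters. What fraction would find a job under at least three options? What fraction would find one under exactly one? Among those who failed, how many had two or more options that would have worked? Each question asks how many of several counterfactual statements are true, without specifying which.

Pearl (1999) introduced the binary probabilities of causation, and Tian and Pearl (2000) found their tight bounds with the linear program of Balke (1995). For nonbinary variables, Li and Pearl (2022) bounded conjunctions of hypothetical terms recursively and left tightness open. Shu, Wang, and Li (2025) replaced the recursion with narrower closed forms, which Shu and Li (2026) proved tight in every dimension. Other work adds graphical knowledge (Shu, Lei, and Li 2026) or monotonicity (Hashimoto, Kawakami, and Tian 2026). When only the marginal probabilities of $k$ events are known, Rüger (1978) gave the tight bound on the probability that at least $r$ occur. Salako (2025) also treats exactly $r$ occurrences, and Padmanabhan and Natarajan (2019) give compact linear programs for related problems.

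These closed forms do not answer the adviser's questions tightly. Bounds from marginals discard the observational data. Bounds on conjunctions use those data, but a counting event may contain exponentially many response types, whose bounds need not be attained together. In this paper we solve the problem for all $2^{k+1}$ counting events and for the whole distribution of the count. The conjunction is one of these events, and for it our formula agrees with that of Shu and Li.

## Preliminaries

Let the treatment $X$ take values $x_1,\dots,x_m$ and the effect $Y$ take values $y_1,\dots,y_n$. A *model* is a joint distribution of $(X,Y_{x_1},\dots,Y_{x_m})$, with $Y=Y_X$. Every such distribution arises from a structural causal model. The data are the experimental probabilities $P(y_x)$ and the observational probabilities $P(x,y)$. A model is *compatible* if it reproduces them, and we assume that one exists. A bound is *tight* if a compatible model attains it. Mixing models then attains every value between two tight bounds.

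Fix $1\le k\le m$ treatments, relabeled as $x_1,\dots,x_k$, and put $K=\{1,\dots,k\}$. For each $t\in K$, fix a set $B_t$ of outcomes. The $t$-th *hypothetical term* is the event $A_t=\{Y_{x_t}\in B_t\}$. The *evidence* $E$ is any event determined by $(X,Y)$, possibly the sure event, and $e=P(E)$.

**Definition 1 (Counting probability of causation).** Let $N$ be the number of events among $A_1,\dots,A_k$ that occur. For $R\subseteq\{0,\dots,k\}$, the counting probability of causation is $P(N\in R,E)$.

All the quantities in Theorems 4–11 of Li and Pearl (2022) have this form, with $R=\{k\}$ and singletons $B_t$. Probabilities conditional on $E$ are obtained by dividing by $e$.

Besides $e$, the bounds use four vectors computed from the data:

$$
\begin{aligned}
p_t&=P(E,x_t,Y\in B_t), & h_t&=P(A_t)-P(x_t,Y\in B_t),\\
q_t&=P(E,x_t,Y\notin B_t), & g_t&=1-P(A_t)-P(x_t,Y\notin B_t).
\end{aligned}
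$$

Thus $h_t$ is the probability that $A_t$ is true and $X\ne x_t$, while $g_t$ is the probability that $A_t$ is false and $X\ne x_t$. In particular,

$$h_t+g_t=P(X\ne x_t)\ge e-p_t-q_t. \tag{1}$$

For $T\subseteq K$ and a vector $v$, write $\bar T=K\setminus T$ and $v(T)=\sum_{t\in T}v_t$. Write $z^+=\max\{z,0\}$.

Without evidence, the tight bounds on a conjunction (Shu, Wang, and Li 2025; Shu and Li 2026) read

$$
\max\left\{\begin{array}{c}0,\\ 1-(g+q)(K),\\ \max_t\,[p_t-g(K\setminus\{t\})]\end{array}\right\}
\le P(N=k)\le
\min\left\{\begin{array}{c}1-q(K),\\ \min_t\,(h_t+p_t),\\ \min_{|T|\ge2}\frac{h(T)}{|T|-1}\end{array}\right\}. \tag{2}
$$

Rüger's bound, which uses the experimental data alone, is

$$P(N\ge r)\le\min\Big\{1,\ \min_{|T|<r}\frac{\sum_{t\notin T}P(A_t)}{r-|T|}\Big\}. \tag{3}$$

Our theorems are expressed through the following numbers.

**Definition 2 (Count coefficients).** For $0\le j\le k$, let

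$$
\alpha_j=\min\left\{\begin{array}{ll}(h+p)(\bar T), & |T|=j,\\ h(\bar T), & |T|=j-1,\\ (h+p)(\bar T)+e-q(T), & |T|=j+1\end{array}\right\},
$$

$$
\beta_j=\min\left\{\begin{array}{ll}(g+q)(T), & |T|=j,\\ g(T), & |T|=j+1,\\ (g+q)(T)+e-p(\bar T), & |T|=j-1\end{array}\right\},
$$

$$
\xi_j=\max_{|T|=j}\,[q(T)-h(\bar T)],\qquad \eta_j=\max_{|T|=j}\,[p(\bar T)-g(T)].
$$

Here $T$ ranges over the subsets of $K$ of the stated size. A row is omitted if there are none.

Each row optimizes an additive function over sets of one size, so all the coefficients can be computed by sorting, in $O(k\log k)$ operations. We present the theorems in order of increasing generality and prove them in the appendix.

## Probabilities of Causation with a Single Range of Counts

The simplest counting events ask that at least $r$, or at most $r$, of the terms hold.

**Theorem 3.** For $1\le r\le k$, the tight upper bound on $P(N\ge r,E)$ is

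$$U_r=\min\Big\{e,\ \ e-\xi_r,\ \ \min_{0\le j<r}\frac{\alpha_j}{r-j}\Big\}.$$

For $0\le r<k$, the tight upper bound on $P(N\le r,E)$ is

$$V_r=\min\Big\{e,\ \ e-\eta_r,\ \ \min_{r<j\le k}\frac{\beta_j}{j-r}\Big\}.$$

Consequently, the bounds $e-V_{r-1}\le P(N\ge r,E)\le U_r$ are tight for $1\le r\le k$.

Set $V_{-1}=U_{k+1}=0$. For a range $I=\{r,\dots,s\}\subseteq\{0,\dots,k\}$, define

$$L(I)=(e-V_{r-1}-U_{s+1})^+.$$

**Theorem 4.** For every range $I=\{r,\dots,s\}$, the tight lower bound on $P(N\in I,E)$ is $L(I)$. If $0<r\le s<k$, the tight upper bound is

$$
\begin{cases}\min\{U_r,\ V_s\} & \text{if } r<s,\\ \min\{U_r,\ V_r,\ e-\xi_r-\eta_r\} & \text{if } r=s.\end{cases}
$$

Note that Theorem 3 with $r=k$ and no evidence becomes (2) once dominated terms are removed. Keeping only $e$ and the first row of each $\alpha_j$ gives (3). If $Y$ is ordered and every $B_t$ is the set of outcomes at least $y$, then $N\ge r$ says that the $r$-th best potential outcome is at least $y$. Theorem 3 therefore gives pointwise tight bounds on the distribution of every order statistic of the potential outcomes.

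## Probabilities of Causation with Multiple Ranges of Counts

Now let $R\subseteq\{0,\dots,k\}$ be arbitrary. Its *runs* are the maximal ranges it contains. A *hole* is a count $j\notin R$ with $j-1\in R$ and $j+1\in R$. For a hole $j$, let $I_j^-$ and $I_j^+$ be the runs containing $j-1$ and $j+1$, and put

$$
\kappa_j^-=\begin{cases}0&\text{if }0\in I_j^-,\\ 1/|I_j^-|&\text{otherwise,}\end{cases}
\qquad
\kappa_j^+=\begin{cases}0&\text{if }k\in I_j^+,\\ 1/|I_j^+|&\text{otherwise.}\end{cases}
$$

**Theorem 5.** For every $R\subseteq\{0,\dots,k\}$ and every evidence $E$, the bounds

$$\Lambda(R)\le P(N\in R,E)\le e-\Lambda(\{0,\dots,k\}\setminus R)$$

hold and are tight, where

$$
\Lambda(R)=\max\left\{\begin{array}{ll}
0,\\
L(I), & I\text{ a run of }R,\\
\xi_j+\eta_j,\quad \xi_j+\kappa_j^-\eta_j,\quad \kappa_j^+\xi_j+\eta_j, & j\text{ a hole of }R
\end{array}\right\}.
$$

However many runs $R$ has, each term involves at most two of them. The last theorem describes which values of the counting probabilities can occur together. For a vector $\nu=(\nu_0,\dots,\nu_k)$, let $\nu_{<j}$, $\nu_{>j}$, and $\nu_{\ge j}$ denote its partial sums. For every integer $j$, put

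$$C_j=\sum_i(i-j)^+\nu_i,\qquad D_j=\sum_i(j-i)^+\nu_i.$$

**Theorem 6.** Let $\nu\ge0$ have total mass $e$. There is a compatible model with $P(N=i,E)=\nu_i$ for all $i$ if and only if, for $0\le j\le k$,

$$C_j\le\alpha_j,\qquad \nu_{<j}-C_{j+1}\ge\xi_j, \tag{4}$$

$$D_j\le\beta_j,\qquad \nu_{>j}-D_{j-1}\ge\eta_j. \tag{5}$$

Note that tight bounds on the expectation of any payoff depending on $N$ now follow from a linear program with $k+1$ variables. By comparison, the reduced program of Shu and Li (2026) has variables for each of the $2^k$ truth patterns. Theorem 6 extends the fractional form of the theorem of Gale (1957) and Ryser (1957) on zero–one matrices. Here the rows are individuals and the columns are terms. The additional constraint is that each row reveals at most one entry, and the revealed entries have prescribed totals.

## Examples

We return to the career adviser and use the job-search data of Li and Pearl (2022, Tables 3 and 4). Here $A_t$ means success under option $t$. The entries below are probabilities multiplied by $1200$.

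| | No course | Institute A | Institute B | Institute C |
|---|---|---|---|---|
| $P(A_t)$ | 212 | 1076 | 936 | 604 |
| $P(x_t,\text{success})$ | 92 | 55 | 24 | 599 |
| $P(x_t,\text{failure})$ | 58 | 118 | 231 | 23 |
| $h_t$ | 120 | 1021 | 912 | 5 |
| $g_t$ | 930 | 6 | 33 | 573 |

### Success under Most Options

The fraction of clients who would succeed under at least three options is bounded as follows (see the appendix for the calculations).

| Method | Bounds on $P(N\ge3)$ |
|---|---|
| Rüger's bound (3), applied to the terms and to their complements | $[0.180,\ 0.680]$ |
| Tight bounds (2), added over the five response types | $[0.407,\ 0.810]$ |
| Theorem 3 | $[0.543,\ 0.665]$ |

The tight interval is less than half as wide as the intersection of the other two.

### Missed Opportunities

Let $E$ be the event that the client actually failed. Theorem 3 gives

$$\frac{42}{430}\le P(N\ge2\mid E)\le\frac{206}{430}.$$

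Fewer than half of the unsuccessful clients had two or more options that would have worked, although three of the four options have experimental success rates above one half.

## Comparison of Bounds

An exact family of instances shows how large the improvement can be. Let $r\ge2$ and $k=m=r+1$, with a binary outcome and no evidence. In the observational study, $X$ is uniform on $x_1,\dots,x_r$ and everyone fails. In the experiment, $P(A_t)=1-1/r$ for $t\le r$, and $P(A_k)=1/r$.

Taking $T=\{1,\dots,r\}$ gives $\xi_r\ge1-1/r$, and taking $T=K$ gives $\beta_r\le g(K)=1-1/r$. Theorem 3 therefore identifies

$$P(N\ge r)=1/r.$$

Rüger's bounds are $[\,1/(2r),\ 1-1/r+1/r^2\,]$, which tend to $[0,1]$. For each $t\le r$, the response type in which only $A_t$ is false has tight bounds $[0,1/r]$. The other two types with $N\ge r$ have probability zero. Adding the tight bounds on response types thus gives exactly $[0,1]$ for every $r$.

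## Discussion

First, the fractional terms in Theorem 5 are needed. Take $k=4$, $R=\{1,2,4\}$, no evidence, and

$$p=(0,0,0,\tfrac14),\quad q=(\tfrac14,\tfrac14,\tfrac14,0),\quad h=(0.65,0.65,0.65,0),\quad g=(0.1,0.1,0.1,0.75).$$

Then $\Lambda(R)=\xi_3+\eta_3/2=0.725$, and every other term is at most $0.7$.

Second, the bounds are cheap to evaluate. After sorting, Theorems 3 and 4 take $O(k)$ operations and Theorem 5 takes $O(k^2)$.

Third, no efficient formula covers counts with arbitrary positive integer weights $\omega_t$, unless P = NP. The standard reduction from Partition (Karp 1972) applies. Let $Y$ be binary, $k=m$, and $P(A_t)=1/2$, and give each observational cell probability $1/(2k)$. The weighted count has mean $\omega(K)/2$, so it is almost surely at least $\omega(K)/2$ only if some $T$ has $\omega(T)=\omega(K)/2$. Conversely, given such a $T$, let the set of true terms be $T$ or $\bar T$ with equal probability, independently of $X$. This model is compatible. Deciding whether the tight upper bound equals one is therefore NP-hard.

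Finally, the theorems concern one count at a time. They do not describe the joint distribution of several counts, such as the number of treatments that would cure a patient and the number that would be fatal.

## Conclusion

We obtained tight closed-form bounds for every event determined by the number of true hypothetical terms, under any factual evidence. We also characterized the possible distributions of that number. The results use the same data as the earlier bounds on conjunctions and require no further assumptions.

## References

Balke, A. 1995. *Probabilistic Counterfactuals: Semantics, Computation, and Applications*. PhD thesis, UCLA.

Gale, D. 1957. A theorem on flows in networks. *Pacific Journal of Mathematics* 7: 1073–1082.

Hashimoto, N.; Kawakami, Y.; and Tian, J. 2026. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

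Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Li, A.; and Pearl, J. 2019. Unit selection based on counterfactual logic. In *IJCAI*, 1793–1799.

Li, A.; and Pearl, J. 2022. Probabilities of causation with nonbinary treatment and effect. arXiv:2208.09568.

Padmanabhan, D.; and Natarajan, K. 2019. Tree bounds for sums of Bernoulli random variables: A linear optimization approach. arXiv:1910.06321.

Pearl, J. 1999. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121: 93–149.

Rüger, B. 1978. Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25: 171–178.

Ryser, H. J. 1957. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics* 9: 371–377.

Salako, K. 2025. Constructive proofs of generalized Boole–Fréchet bounds: A dynamic programming approach. arXiv:2512.09161.

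Shu, X.; Lei, Z.; and Li, A. 2026. General probabilities of causation with causal knowledge. arXiv:2608.12657.

Shu, X.; and Li, A. 2026. Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

Shu, X.; Wang, S.; and Li, A. 2025. Identification of probabilities of causation: From recursive to closed-form bounds. arXiv:2505.15274.

Tian, J.; and Pearl, J. 2000. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28: 287–313.

## Appendix

### Proof of Theorems

We first reduce models to finite arrangements. We then prove Theorem 6, on which the other theorems depend.

#### Arrangements

Give each individual in $E$ a *mark* $c$. For $t\in K$, the mark is $t^+$ if $X=x_t$ and $Y\in B_t$, and it is $t^-$ if $X=x_t$ and $Y\notin B_t$. If $X\notin\{x_1,\dots,x_k\}$, the mark is $\circ$. The marks have masses

$$w(t^+)=p_t,\qquad w(t^-)=q_t,\qquad w(\circ)=e-p(K)-q(K).$$

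A coordinate $t$ is *hidden* for mark $c$ if $c\notin\{t^+,t^-\}$.

An *arrangement* is a nonnegative measure $\mu$ on pairs $(c,S)$ with $S\subseteq K$, whose first marginal is $w$, such that $t\in S$ when $c=t^+$ and $t\notin S$ when $c=t^-$. The set $S$ lists the true terms, and $N=|S|$. We call portions of mass *units* and split them freely. An arrangement is *feasible* if, for all $t$,

$$(\mathrm H_t)\quad \mu(t\in S,\ c\ne t^+)\le h_t,\qquad\qquad(\mathrm G_t)\quad \mu(t\notin S,\ c\ne t^-)\le g_t.$$

Put $b_t=\mu(t\in S)$, $u_t=h_t+p_t$, and $\ell_t=e-g_t-q_t$. Then $(\mathrm H_t)$ says $b_t\le u_t$ and $(\mathrm G_t)$ says $b_t\ge\ell_t$. By (1), $\ell_t\le u_t$.

The first lemma is a version of the reduction of Shu and Li (2026, Lemma 4).

**Lemma 7.** The distributions of $(c,S)$ on $E$ produced by compatible models are exactly the feasible arrangements.

*Proof.* A compatible model satisfies $(\mathrm H_t)$ and $(\mathrm G_t)$ by the meaning of $h_t$ and $g_t$.

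Conversely, let $\mu$ be feasible. Draw $(X,Y)$ from the observational distribution. On $E$, draw $S$ from $\mu$ conditionally on the mark. Outside $E$, if $X=x_t$, put $t$ in $S$ exactly when $Y\in B_t$.

For each $t$, it remains to treat the event that $E$ fails and $X\ne x_t$. Its probability is $h_t+g_t-(e-p_t-q_t)$, which is the sum of the slacks in $(\mathrm H_t)$ and $(\mathrm G_t)$. Put $t$ in $S$ on a part of this event whose mass is the first slack. Then $P(t\in S,X\ne x_t)=h_t$ and $P(t\notin S,X\ne x_t)=g_t$.

For $t\le m$, let $\rho_t(y)=P(y_{x_t})-P(x_t,y)\ge0$, and set $Y_{x_t}=Y$ when $X=x_t$. For $t\le k$, the measure $\rho_t$ has mass $h_t$ on $B_t$ and $g_t$ off $B_t$. When $X\ne x_t$, draw $Y_{x_t}$ from the normalized restriction of $\rho_t$ to $B_t$ if $t\in S$, and to its complement otherwise. For $t>k$ and $X\ne x_t$, draw it from $\rho_t$ normalized. The resulting model reproduces both data sets. ∎

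#### The distribution of the count

For $\nu\ge0$ of mass $e$ and $T\subseteq K$ with $j=|T|$, put

$$\Delta(T)=\big(p(\bar T)-\nu_{>j}\big)^++\big(q(T)-\nu_{<j}\big)^+.$$

**Lemma 8.** (a) Every arrangement in which $N$ has distribution $\nu$ satisfies

$$b(\bar T)-C_j\;=\;je-b(T)-D_j\;\ge\;\Delta(T). \tag{6}$$

(b) Suppose $p(K)\le\nu_{>0}$ and $q(K)\le\nu_{<k}$. For every ordering of $K$, there is an arrangement in which $N$ has distribution $\nu$ and equality holds in (6) for all initial segments $T$.

*Proof.* (a) Let

$$d(S)=\min\{|S\setminus T|,|T\setminus S|\}=|S\setminus T|-(N-j)^+=|T\setminus S|-(j-N)^+.$$

The first two expressions in (6) both equal the integral of $d$. Consider the disjoint events

$$\Omega_1=\{c=t^+\text{ for some }t\notin T,\ N\le j\},\qquad \Omega_2=\{c=t^-\text{ for some }t\in T,\ N\ge j\}.$$

On $\Omega_1$ we have $d=|S\setminus T|\ge1$, and on $\Omega_2$ we have $d=|T\setminus S|\ge1$. The claim follows from

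$$\mu(\Omega_1)\ge(p(\bar T)-\nu_{>j})^+,\qquad\mu(\Omega_2)\ge(q(T)-\nu_{<j})^+. \tag{7}$$

(b) Relabel so that the ordering is $1,\dots,k$. Represent the units by $[0,e)$, and let $N$ be nondecreasing on it with distribution $\nu$. Lay out the marks from left to right in the order

$$1^-,\dots,k^-,\ \circ,\ 1^+,\dots,k^+.$$

By the hypotheses, $N\ge1$ on the marks $t^+$ and $N\le k-1$ on the marks $t^-$. We may therefore define $S$ as follows:

- for mark $\circ$, take the $N$ smallest indices;
- for mark $t^+$, take $t$ and the $N-1$ smallest other indices;
- for mark $t^-$, take the $N$ smallest indices other than $t$.

Let $T=\{1,\dots,j\}$. The sets $S$ and $T$ are nested unless $c=t^+$ with $N\le j<t$, or $c=t^-$ with $t\le j\le N$. In those two cases $d=1$. Hence $d$ is the indicator of $\Omega_1\cup\Omega_2$.

The marks $t^+$ with $t>j$ occupy a final segment of $[0,e)$, as does $\{N>j\}$. The marks $t^-$ with $t\le j$ occupy an initial segment, as does $\{N<j\}$. Both inequalities in (7) are therefore equalities. ∎

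**Proof of Theorem 6.** Consider the following conditions, for all $T\subseteq K$ with $j=|T|$:

$$C_j+\Delta(T)\le(h+p)(\bar T), \tag{8}$$

$$D_j+\Delta(T)\le(g+q)(T). \tag{9}$$

Expand the two positive parts in $\Delta(T)$, and use $C_j-\nu_{>j}=C_{j+1}$ and $C_j-\nu_{<j}=C_{j-1}-e$. Then (8) becomes the four inequalities

$$
\begin{aligned}
C_j&\le(h+p)(\bar T), & C_{j+1}&\le h(\bar T),\\
C_{j-1}&\le(h+p)(\bar T)+e-q(T), & \nu_{<j}-C_{j+1}&\ge q(T)-h(\bar T).
\end{aligned}
$$

The upper bound on $C_{k+1}$ is $0\le0$, and the one on $C_{-1}$ repeats one on $C_0$. Collecting the rest by index gives exactly (4).

Replacing every $B_t$ by its complement exchanges $p$ with $q$, $h$ with $g$, $N$ with $k-N$, $\alpha_j$ with $\beta_{k-j}$, and $\xi_j$ with $\eta_{k-j}$. We call this operation, together with the exchange of $T$ and $\bar T$, *complementation*. It shows that (9) is equivalent to (5).

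Necessity of (8) and (9) follows from Lemmas 7 and 8(a).

For sufficiency, assume both. Taking $T=K$ in (8) and $T=\emptyset$ in (9) gives the hypotheses of Lemma 8(b). Let $Q$ be the set of vectors $b$ of arrangements in which $N$ has distribution $\nu$. It is nonempty, compact, and convex. If $Q$ misses the box $[\ell,u]$, strict separation gives $\theta\in\mathbb R^k$ with

$$\theta\cdot b>\sum_{\theta_t>0}\theta_tu_t+\sum_{\theta_t<0}\theta_t\ell_t\qquad\text{for all }b\in Q. \tag{10}$$

Order $K$ by nondecreasing $\theta_t$, and take the arrangement of Lemma 8(b). By (8) and (9), it satisfies $b(\bar T)\le u(\bar T)$ and $b(T)\ge\ell(T)$ for every initial segment $T$. Now

$$\theta\cdot b=\int_0^\infty\big[\,b(\{t:\theta_t>z\})-b(\{t:\theta_t<-z\})\,\big]\,dz.$$

The first set in the integrand is the complement of an initial segment, and the second is an initial segment. Hence $\theta\cdot b$ is at most the right side of (10), a contradiction. So $Q$ meets the box, and Lemma 7 supplies the model. ∎

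**Remark 9.** If $\nu$ satisfies only (4) and $p(K)\le\nu_{>0}$, then some arrangement in which $N$ has distribution $\nu$ satisfies every $(\mathrm H_t)$. To see this, repeat the argument with $\{b:b\le u\}$ in place of the box. The separating vector is then nonnegative, so (9) is not needed.

#### Thresholds

**Proof of Theorem 3.** By complementation it suffices to treat $U_r$. The bound is valid because (4) gives $(r-j)\nu_{\ge r}\le C_j\le\alpha_j$ for $j<r$, and $\nu_{<r}\ge\xi_r$.

For attainment, put $z=(p(K)-U_r)^+$. If $r=1$, then $z=0$, since every compatible model has $p(K)\le P(N\ge1,E)\le U_1$. Let $\nu$ place mass $U_r$ at $r$, mass $z$ at $1$, and the remaining mass $e-\max\{U_r,p(K)\}\ge0$ at $0$. Then $\nu_{>0}\ge p(K)$. We verify (4).

For $j\ge1$, we have $C_j=(r-j)^+U_r\le\alpha_j$. The same holds for $j=0$ if $z=0$. If $z>0$, then

$$C_0=C_1+p(K)\le\alpha_1+p(K)\le\alpha_0.$$

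The last step uses $\alpha_1\le h(K)$, $\alpha_1\le(h+p)(K\setminus\{t\})$, and $p(K)\le e-q_t$ for every $t$.

The second inequality in (4) is equivalent to

$$C_j+\nu_j\le e-\xi_j=\min_{|T|=j}\,[h(\bar T)+e-q(T)].$$

The right side is at least $\alpha_j$, because $e-q(T)\ge p(\bar T)$. The inequality therefore holds whenever $\nu_j=0$. Three cases remain:

- For $j=r$, the left side is $U_r\le e-\xi_r$.
- For $j=0$, it is $C_1+e\le h(K)+e=e-\xi_0$.
- For $j=1<r$ with $z>0$, it is $C_2+p(K)\le\alpha_2+p(K)\le h(K\setminus\{t\})+e-q_t$ for every $t$.

Remark 9 now gives an arrangement with $\mu(N\ge r)=U_r$ and $b\le u$. Whenever $b_t<\ell_t$, add $t$ to $S$ on units for which it is hidden and false, until $b_t=\ell_t$. There are enough such units because $\ell_t\le e-q_t$. Since $\ell_t\le u_t$, the result is feasible, and no count has decreased. ∎

#### Ranges

Call an arrangement *$T$-feasible* if it satisfies $(\mathrm G_t)$ for $t\in T$ and $(\mathrm H_t)$ for $t\notin T$.

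**Lemma 10.** For every $R$ there is a set $T$ such that $\mu(N\in R)$ has the same minimum over $T$-feasible arrangements as over feasible ones.

*Proof.* Let $M$ be the minimum over feasible arrangements. Linear programming duality gives multipliers $\lambda_t,\lambda'_t\ge0$ such that every arrangement satisfies

$$\mu(N\in R)+\sum_t\lambda_t(b_t-u_t)+\sum_t\lambda'_t(\ell_t-b_t)\ge M.$$

Subtracting $\min\{\lambda_t,\lambda'_t\}$ from both multipliers does not decrease the left side, since $\ell_t\le u_t$. We may thus assume $\lambda_t\lambda'_t=0$. Let $T=\{t:\lambda_t=0\}$. For a $T$-feasible arrangement both sums are nonpositive, so $\mu(N\in R)\ge M$. Conversely, every feasible arrangement is $T$-feasible. ∎

To prove a valid lower bound tight, it is therefore enough to build a $T$-feasible arrangement that does not exceed it, for this $T$.

For $S\subseteq K$, let $S[c]$ be $S\cup\{t\}$ if $c=t^+$, be $S\setminus\{t\}$ if $c=t^-$, and be $S$ if $c=\circ$. The *base set* of a unit is $T[c]$. Its *deviations* are the coordinates at which $S$ differs from $T[c]$, and all of them are hidden. An arrangement is $T$-feasible exactly when the mass deviating at each $t$ is within a budget, which is $g_t$ for $t\in T$ and $h_t$ for $t\notin T$. Undoing deviations preserves $T$-feasibility.

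Divide the marks into five classes. For $W\subseteq\bar T$ and $F\subseteq T$, the table shows how applying the mark changes the size of a set.

| Class | Mark | Change for $T\cup W$ | Change for $T\setminus F$ |
|---|---|---|---|
| 1 | $t^-,\ t\in T$ | $-1$ | $-\mathbf 1\{t\notin F\}$ |
| 2 | $t^-,\ t\notin T$ | $-\mathbf 1\{t\in W\}$ | $0$ |
| 3 | $\circ$ | $0$ | $0$ |
| 4 | $t^+,\ t\in T$ | $0$ | $\mathbf 1\{t\in F\}$ |
| 5 | $t^+,\ t\notin T$ | $\mathbf 1\{t\notin W\}$ | $1$ |

**Proof of the lower bound in Theorem 4.** Validity follows from Theorem 3, as does tightness when $r=0$ or $s=k$. Assume $0<r\le s<k$, and take $T$ from Lemma 10 with $R=I$.

From a feasible arrangement attaining $U_{s+1}$, take the units with $N>s$. For each, record its mark $c$ and its set $W$ of deviations in $\bar T$. This *high group* has mass $U_{s+1}$ and satisfies $|(T\cup W)[c]|>s$. For each $t\notin T$, its mass with $t\in W$ is at most $h_t$.

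Similarly, from a feasible arrangement attaining $V_{r-1}$, take a *low group* of mass $\min\{V_{r-1},e-U_{s+1}\}$ with $N<r$. Record each unit's mark and its set $F$ of deviations in $T$. Then $|(T\setminus F)[c]|<r$, and for each $t\in T$ the mass with $t\in F$ is at most $g_t$.

The two groups draw on different budgets. Each uses at most $w(c)$ of every mark $c$, but together they may overuse a mark. If $c$ is overused, some $c'$ is underused, because the combined mass is at most $e$. By the table, units of at least one group can be relabeled from $c$ to $c'$, keeping $W$ or $F$ unchanged:

- If $c'$ is in a later class than $c$, relabeling a high unit does not lower its count.
- If $c'$ is in an earlier class, relabeling a low unit does not raise its count.
- If they are in the same class, one of the two entries in that row is constant, so relabeling units of the corresponding group preserves their counts.

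Each group holds at least the excess at $c$, since the other holds at most $w(c)$. Relabel a mass equal to the smaller of the excess at $c$ and the shortfall at $c'$. This increases the number of exactly used marks, so after finitely many steps no mark is overused.

Give high units the sets $(T\cup W)[c]$, low units the sets $(T\setminus F)[c]$, and all remaining mass its base set. The deviations of a high or low unit lie in its $W$ or $F$, so the arrangement is $T$-feasible. It satisfies

$$\mu(N\in I)\le e-U_{s+1}-\min\{V_{r-1},e-U_{s+1}\}=L(I).\qquad∎$$

#### Arbitrary sets of counts

**Proof of Theorem 5.** It suffices to treat the lower bound, since the upper bound follows by applying it to $\{0,\dots,k\}\setminus R$.

*Validity.* The terms $L(I)$ are valid because $I\subseteq R$. Let $j$ be a hole, and let $(\theta,\theta')$ be one of $(1,1)$, $(1,\kappa_j^-)$, and $(\kappa_j^+,1)$. In each case $0\le\theta,\theta'\le1$, $\theta'\ge\kappa_j^-\theta$, and $\theta\ge\kappa_j^+\theta'$. Define

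$$f(i)=\theta\big[\mathbf 1\{i<j\}-(i-j-1)^+\big]+\theta'\big[\mathbf 1\{i>j\}-(j-1-i)^+\big].$$

We have $f(j)=0$. For $i<j$, we have $f(i)=\theta-\theta'(j-1-i)\le1$. If also $i\notin R$, then $0\notin I_j^-$ and $j-1-i\ge|I_j^-|$, so $f(i)\le0$. The case $i>j$ is symmetric. Hence $f\le\mathbf 1_R$, and (4) and (5) give

$$P(N\in R,E)\ge\sum_if(i)\nu_i\ge\theta\xi_j+\theta'\eta_j.$$

*Tightness.* Take $T$ from Lemma 10, and let $j=|T|$. The base count $|T[c]|$ is $j-1$ in class 1, which has mass $q(T)$. It is $j+1$ in class 5, which has mass $p(\bar T)$. It is $j$ in the other classes.

**Case 1: $j$ is not a hole.** If $R$ misses $\{j-1,j,j+1\}$, the base sets give $\mu(N\in R)=0$. Otherwise $R\cap\{j-1,j,j+1\}$ lies in a single run $I$. Start from a feasible arrangement with $\mu(N\in I)=L(I)$.

Reset every unit whose base count is outside $R$ to its base set. Every other unit has base count in $I$. If its current count is outside $I$, undo its deviations one at a time, and stop just before the count first enters $I$. Its count is then adjacent to the run $I$, and hence outside $R$. The result is $T$-feasible and has $\mu(N\in R)\le L(I)\le\Lambda(R)$.

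**Case 2: $j$ is a hole.** Put

$$a=q(T)-h(\bar T)\le\xi_j,\qquad a'=p(\bar T)-g(T)\le\eta_j.$$

Start from the base sets, so that only classes 1 and 5 have counts in $R$. Every coordinate in $\bar T$ is hidden for class 1, and one deviation there moves the count to $j$. The budgets allow this for any class-1 mass up to $h(\bar T)$. Likewise, one deviation in $T$ moves a class-5 unit to count $j$, for any mass up to $g(T)$.

Making these moves leaves mass $a^++(a')^+$ in $R$. This is at most $\Lambda(R)$ unless $a$ and $a'$ have strictly opposite signs. By complementation, assume $a>0>a'$. If $0\in I_j^-$, then $\kappa_j^-=0$, so $a\le\xi_j\le\Lambda(R)$ and we are done.

Otherwise let $I=I_j^-$ and $\sigma=|I|$, so that $j-1-\sigma$ is a count outside $R$. Take a feasible arrangement with $\mu(N\in I)=L(I)$. A class-1 unit with $N\ge j$ has a deviation in $\bar T$, so such units have mass at most $h(\bar T)$. Consequently, the class-1 units with $N\le j-1-\sigma$ have mass at least $(a-L(I))^+$. Each of them has at least $\sigma$ deviations in $T$. Select from them a mass

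$$Z=\min\{(a-L(I))^+,\ -a'/\sigma\}.$$

Let each selected unit keep exactly $\sigma$ of its deviations in $T$ and no others, so that its count is $j-1-\sigma\notin R$. Reset all other units to their base sets.

The unused budgets in $T$ total $g(T)-\sigma Z\ge p(\bar T)$, so all of class 5 can be moved to count $j$. The budgets in $\bar T$ are untouched and $q(T)-Z\ge h(\bar T)$, so a further class-1 mass $h(\bar T)$ can be moved to count $j$. The mass left in $R$ is

$$a-Z\le\max\{L(I),\ a+a'/\sigma\}\le\max\{L(I),\ \xi_j+\kappa_j^-\eta_j\}\le\Lambda(R).\qquad∎$$

**Proof of the upper bound in Theorem 4.** Apply Theorem 5, whose proof used only the lower bound of Theorem 4. The complement of $I$ has two runs, which contribute $e-U_r$ and $e-V_s$. It has a hole only if $r=s$, and then $\kappa_r^-=\kappa_r^+=0$. Since $\xi_r\le e-U_r$ and $\eta_r\le e-V_r$, the only additional term is $\xi_r+\eta_r$. ∎

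### Calculation in the Examples

All values are multiplied by $1200$.

#### Success under Most Options

Here $e=1200$, $p=(92,55,24,599)$, and $q=(58,118,231,23)$. Definition 2 gives

$$(\alpha_0,\alpha_1,\alpha_2)=(2828,1667,816),\quad \xi_3=402,\quad(\beta_3,\beta_4)=(897,1972),\quad\eta_2=652.$$

Therefore

$$U_3=\min\{1200,\ 798,\ 2828/3,\ 1667/2,\ 816\}=798,\qquad V_2=\min\{1200,\ 548,\ 897,\ 986\}=548,$$

and the tight interval is $[652,798]$. Formula (3) gives $[1200-984,\ 816]$.

For the response types $1111$, $0111$, $1011$, $1101$, and $1110$, where $1$ denotes success, formula (2) gives $[0,125]$, $[440,604]$, $[0,11]$, $[0,38]$, and $[48,194]$. These add up to $[488,972]$.

#### Missed Opportunities

Here $e=430$ and $p=0$, while $q$, $h$, and $g$ are unchanged. We obtain

$$(\alpha_0,\alpha_1)=(1345,206),\quad\xi_2=224,\quad(\beta_2,\beta_3,\beta_4)=(388,818,1414),\quad\eta_1=-6.$$

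Hence $U_2=206$ and $V_1=388$, and the tight interval for $P(N\ge2,E)$ is $[42,206]$. Dividing by $430$ gives the conditional bounds.
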